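# Convergent Gossip-Based Gradient-Free Methods with Exact Values: The Optimal Rate at the Evaluation Points

Claude

*Autonomous unpublished manuscript*

We study agents that minimize a sum of convex, possibly nonsmooth functions over a closed convex set, using random gossip and exact function values. The functions are Lipschitz on bounded sets, and a minimizer exists. For Lipschitz objectives, Yuan gave a method that converges to a single optimal point with probability 1, with no rate. We determine the best possible rate when the error is measured at every iterate and every evaluation point, and all these points must converge. Let $r_k$ be positive and nonincreasing, with $\inf_k r_{2k}/r_k>0$. In each dimension $d\ge2$, some such method has error $O(r_k)$ with probability 1 on every problem if and only if $\liminf_k\sum_{\ln k\le s\le k}r_s>0$. The optimal rate is therefore $1/(k\ln k\,\ln\ln k\cdots)$. Our method evaluates only feasible points, and its errors have a finite sum. When it is run with $r_k=1/k$, the objective also converges geometrically at the iterates. The bounds are asymptotic, and the method uses longer messages, more memory, and more computation than Yuan's.

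## 1. Introduction

Many estimation and control tasks require a network to minimize a sum of convex costs, with each cost available at only one node. Gradient-free methods address the case in which a node can measure its cost but cannot differentiate it. If a measurement is made by operating the system at a trial point, then the quality of the trial points matters as much as that of the final answer.

The asynchronous method of Yuan [1] suits this situation. An active agent evaluates its cost at its current iterate and at a vanishing random perturbation of that iterate. For Lipschitz convex costs, Theorem 5 of [1] shows that all iterates, and hence all evaluation points, tend to one optimal point with probability 1. In this paper we ask how fast a method with this property can be. We answer the question for exact function values in dimension at least two.

*Literature Review.* Distributed subgradient methods [2] were combined with randomized gossip [3] in [4]. The method of [1] replaces their subgradients by the random oracle of [5]. Rates are now available for two-point methods [6], for their decentralized versions [7, 8], and for asynchronous subgradient methods [9]. These methods tolerate noise, and their guarantees for general nonsmooth convex costs are of order $k^{-1/2}$ at best. Recent results on the last iterate of subgradient methods appear in [10, 11].

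With exact information, cutting planes are much faster. Protasov [12] finds an $\varepsilon$-optimal point from $O(d^2\log(d+1)\log(1/\varepsilon))$ values; see also [13]. A nearly quadratic dependence on $d$ is necessary [14, 15]. Distributed cutting-plane methods with first-order information are given in [16, 17]. The geometric rates in this literature concern a selected output. They do not assert that each evaluation point is nearly optimal, or that the evaluation points converge. For separation oracles, the work [18] bounds a cumulative regret of the queries, which does not give a rate for each query.

Our contributions, for exact values and convex costs that are Lipschitz on bounded sets, are as follows. Let $r$ be positive and nonincreasing, with $\inf_k r_{2k}/r_k>0$.

(i) Suppose that $\liminf_k\sum_{\ln k\le s\le k}r_s>0$. We give a method that retains the conclusion of [1, Theorem 5] and, with probability 1, has error $O(r_k)$ at every iterate and evaluation point. Its trajectories have finite length and its errors are summable. For $r_k=\mu/k$, its steps and probes have length $O(1/k)$, yet the objective converges geometrically at the iterates (Theorem 8).

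(ii) Suppose that this lower limit is zero and $d\ge2$. Then no method whose iterates and evaluation points converge attains the rate $O(r_k)$ with probability 1 on every problem. This holds even if the constant may depend on the problem and on the sample path (Theorem 12).

To our knowledge, neither the rate nor the lower bound was known, even for a single agent. Several ingredients are borrowed. We use the centroid inequality of [20], level sets of a cutting-plane model as in [21], and finite differences at a random point as in [13]. Querying between an incumbent point and a target resembles in-out separation [22], and doubling and halving the step is standard in direct search [23]. Our rule for selecting cells adapts the recursion on coordinate hyperplanes that Bansal et al. [19] introduced for chasing nested convex bodies. The one-dimensional function in the lower bound follows the nested-interval construction of [24].

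*Notation and Terminology.* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf e_p$ is the $p$th coordinate vector. A convex body is a compact convex set with nonempty interior. Constants in $O(\cdot)$, and thresholds implicit in "for large $k$," may depend on the problem, the network, the sequence $r$, and the sample path.

## 2. Problem Formulation

This section specifies the problem, the communication model, and the error measure.

*2.1. Constrained Multiagent Optimization.* The agents must solve

$$\min_{x\in\mathcal X}f(x),\qquad f=\sum_{i=1}^Nf^i. \tag{1}$$

The set $\mathcal X\subseteq\mathbb R^d$ is closed, convex, and known to all agents. Only agent $i$ can evaluate $f^i$. Each $f^i$ is convex on $\mathcal X$ and Lipschitz on its bounded subsets; the latter holds for every finite convex function on $\mathbb R^d$. The optimal set $\mathcal X^*$ is nonempty, and the optimal value is $f^*$. These assumptions are weaker than those of [1].

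The case in which $\mathcal X$ is a single point is trivial. Otherwise we work in its affine hull, so we may assume that $\mathcal X$ has nonempty interior. Initial points $x_0^i\in\mathcal X$ are fixed; if they are random, we condition on them.

*2.2. Gossip Algorithm.* The agents are the nodes of a connected undirected graph. One link is drawn at each time $k\ge1$. The draws are independent and identically distributed, and every link has positive probability. The two endpoints of the drawn link are active. They may exchange messages, and each may evaluate its own function twice.

A *method* prescribes the messages, the evaluation points, and the iterates $x_k^i$ as Borel functions of the information available to each agent. It may use private randomness, independent of the links.

Divide time into consecutive *blocks*, each with two parts. The first part lasts until every agent has been active $d+1$ times. The second lasts until it contains a chronological chain of links from every agent to every other agent. The block lengths are independent and identically distributed, and we denote their mean by $T$. It is at most $d+N$ times the expected time needed to draw every link.

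*2.3. Convergence and Rates.* Let $\mathcal Z_k$ consist of the iterates $x_k^1,\dots,x_k^N$ and the points evaluated at time $k$. Put

$$\Delta_k=\max_{z\in\mathcal Z_k}f(z)-f^*.$$

We write $\mathcal Z_k\to x$ when $\max_{z\in\mathcal Z_k}\|z-x\|\to0$. A sequence $r$ is *attainable* if some method has the following property: on every problem (1), with probability 1, the sets $\mathcal Z_k$ converge to a point of $\mathcal X^*$ and $\Delta_k=O(r_k)$.

Call $r$ *regular* if it is positive and nonincreasing and $\inf_k r_{2k}/r_k>0$. For such a sequence, $r_{\lceil\gamma k\rceil}=O(r_k)$ for each $\gamma>0$, and $k^{-p}=O(r_k)$ for some $p$. With $S(a,b)=\sum_{a\le s\le b}r_s$, our criterion is

$$\liminf_{k\to\infty}S(\ln k,k)>0. \tag{2}$$

**Lemma 1.** *Let $r$ be regular and $A>0$. Then (2) holds if and only if $\liminf_kS(A\ln k,k)>0$.*

*Proof.* Let $0<A_1<A_2$. The sums $S(A_1\ln k,A_2\ln k)$ and $S(A_2\ln k,2A_2\ln k)$ each have $\Theta(\ln k)$ terms. By regularity, all these terms are within a constant factor of one another. Hence, for some $C$ and large $k$,

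$$S(A_2\ln k,k)\le S(A_1\ln k,k)\le C\,S(A_2\ln k,k).\qquad\square$$

## 3. Gossip-Based Gradient-Free Pursuit Method

Fix a regular sequence $r$. The agents maintain a convex body that localizes the solution, and they choose a target inside it. The iterate approaches the target in short steps. If a step reaches the target or fails to decrease $f$, it yields a cut at the target. We choose the targets so that these cuts are effective while the total movement of the targets is finite.

Let $y_1$ be the average of the initial points, and let $Q_R=y_1+[-R,R]^d$. For a given $R$, put $\rho_n=2^{1-n}R$. A *cell* with level $n$, center $o$, and free coordinates $P\subseteq\{1,\dots,d\}$ is the set

$$\{x:\ |x_p-o_p|\le\rho_n\ \text{for }p\in P,\quad x_p=o_p\ \text{for }p\notin P\}.$$

Its *sections* are obtained by deleting one index from $P$, keeping the level and the center. They divide the cell into $2^{|P|}$ cells of level $n+1$, called its *subcells*. If $P$ is empty, the only subcell is the same point at level $n+1$. Sections and subcells are the children of a cell in a tree whose root is $Q_{2R}$, at level 0. We identify a cell with its node in this tree.

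Given an index $j\ge0$ and a convex body $K_j\subseteq Q_{2R}$, descend from the root as follows. If a section of the current cell meets $K_j$, take the one with the smallest deleted index. Otherwise, by convexity, exactly one subcell meets $K_j$; take that subcell. Stop on first reaching level

$$n_j=\lceil2\log_2(j+1)\rceil.$$

Call the resulting cell $C_j$ and its center $o_j$. The *target* $c_j$ is the centroid of

$$W_j=K_j\cap\{x:\|x-o_j\|_\infty\le2\rho_{n_j}\}.$$

Since $K_j$ has diameter at most $4R$ in the maximum norm, every $q\in K_j\cap C_j$ satisfies

$$q+\alpha_j(K_j-q)\subseteq W_j,\qquad \alpha_j=2^{-n_j-1}\ge\frac1{4(j+1)^2}. \tag{3}$$

Thus $W_j$ is a convex body, and $c_j$ is interior to $K_j$.

**Gradient-Free Pursuit Method with Step Bounds $r$**

*Initialize:* $\sigma_1=r_1$, $b=+\infty$, $R=1$, $j=0$, $m_0\equiv-\infty$, and $K_0=\mathcal X\cap Q_{2R}$.

*Round* ($t\ge1$):

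(i) Let $\hat c_t=c_j$ be the current target. Set

$$\lambda_t=\min\{1,\sigma_t/\|\hat c_t-y_t\|\},\qquad z_t=y_t+\lambda_t(\hat c_t-y_t),$$

with $\lambda_t=1$ if $\hat c_t=y_t$.

(ii) Let $s$ be the largest number not exceeding $\min\{\lambda_t4^{-t},\sigma_t/(2d)\}$ for which $z_t+[-2s,2s]^d\subseteq\mathcal X$. Put $h=\lambda_t4^{-t}s$. Each agent $i$ draws its own point $w$ uniformly from $z_t+[-s,s]^d$. From $2d+2$ evaluations it computes $f^i(z_t)$, the quotients

$$D_p^+=\frac{f^i(w+h\mathbf e_p)-f^i(w)}h,\qquad D_p^-=\frac{f^i(w)-f^i(w-h\mathbf e_p)}h,$$

and the affine function

$$\ell_t^i(x)=f^i(w)+\langle D^+,x-w\rangle-6R\sum_{p=1}^d(D_p^+-D_p^-). \tag{4}$$

Its *report* is the pair $(f^i(z_t),\ell_t^i)$. Adding the reports gives $f(z_t)$ and $\ell_t=\sum_i\ell_t^i$.

(iii) If $f(z_t)<b$, accept the point: set $y_{t+1}=z_t$ and $b=f(z_t)$. Otherwise set $y_{t+1}=y_t$.

(iv) If the point is accepted and $\lambda_t<1$, this is a *walking round*. Set $\sigma_{t+1}=\min\{2\sigma_t,r_{t+1}\}$.

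(v) Otherwise this is a *cutting round*. Set $\sigma_{t+1}=\min\{\sigma_t/2,r_{t+1}\}$, increase $j$ by one, and put

$$b_j=b,\qquad m_j=\max\{m_{j-1},\ell_t\},\qquad K_j=\{x\in K_0:m_j(x)\le b_j+2^{-j}\}.$$

If $K_j\cap Q_R$ is empty, *reset*: double $R$, and set $j=0$ and $K_0=\mathcal X\cap Q_{2R}$.

To run these rounds by gossip, each agent first draws a tag uniformly from $[0,1]$. It keeps a *roster* of the tags and initial points it has heard of, beginning with its own. It runs a copy of the method for the agents on that roster, and $x_k^i$ is its current copy of $y_t$. When two agents are active, they do the following.

1. They merge their rosters. An agent whose roster grows discards its reports and restarts at round 1.
2. Each makes the next two evaluations for its current report, if that report is unfinished.
3. They merge their stored reports, which are labeled by tag and round.
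4. An agent that holds the round-$t$ reports of its entire roster performs (iii)–(v), enters round $t+1$, and discards reports of rounds before $t$.

By induction on $t$, agents with the same roster compute the same state in round $t$. Below, $y_t$, $z_t$, and the other variables refer to the run with the complete roster.

**Lemma 2.** *The following statements hold.*

(a) *Every round is well defined. Its evaluation points lie in $\mathcal X\cap Q_{3R}$, within distance $2\sigma_t$ of $y_t$, and $\ell_t\le f$ on $\mathcal X\cap Q_{3R}$. Between resets, the sets $K_j$ are decreasing convex bodies.*

(b) *There are finitely many resets.*

(c) *With probability 1, every sufficiently late cutting round $t$ that increases the index from $j$ to $j+1$ satisfies*

$$\ell_t(c_j)\ge b_{j+1}-2^{-j}. \tag{5}$$

*Proof.* (a) Suppose inductively that $y_t\in K_0$ and that $K_j$ is a convex body. The target is interior to $\mathcal X$ and $\lambda_t>0$. Hence $z_t\in K_0$ is interior to $\mathcal X$, and $0<h\le s\le1/4$. The evaluation points therefore lie in $\mathcal X\cap Q_{3R}$. Their distance from $z_t$ is at most $\sqrt d\,s+h\le\sigma_t$, and $\|z_t-y_t\|\le\sigma_t$.

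A subgradient $g$ of $f^i$ at the interior point $w$ satisfies $D_p^-\le g_p\le D_p^+$. Also, $\|x-w\|_\infty\le6R$ for $x\in Q_{3R}$. The subgradient inequality now gives $\ell_t^i\le f^i$ on $\mathcal X\cap Q_{3R}$.

The functions $m_j$ increase and the numbers $b_j+2^{-j}$ decrease, so the sets $K_j$ decrease. Since $b_j\ge\min_{K_0}f$, the set $K_j$ contains $\{x\in K_0:f(x)\le\min_{K_0}f+2^{-j}\}$, which has nonempty interior. This completes the induction. It does not use $\mathcal X^*$, so it also applies to incomplete rosters.

(b) Fix $x^\circ\in\mathcal X^*$. Once $x^\circ\in Q_R$, we have $m_j(x^\circ)\le f^*\le b_j$, and no further reset occurs. Thus $R\le\bar R=\max\{1,2\|x^\circ-y_1\|_\infty\}$ throughout.

(c) Let $L_i$ be a Lipschitz constant of $f^i$ on $\mathcal X\cap Q_{3\bar R}$, and let $L=\sum_iL_i$. Condition on the earlier rounds and on all coordinates of $w$ except the $p$th. Write $D_p^+=\phi(u)$, where $u=w_p-z_{t,p}$. Then $D_p^-=\phi(u-h)$ and $|\phi|\le L_i$. The conditional mean of $D_p^+-D_p^-$ is

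$$\frac1{2s}\left(\int_{s-h}^{s}\phi-\int_{-s-h}^{-s}\phi\right)\le\frac{L_ih}s=L_i\lambda_t4^{-t}.$$

By (4),

$$f^i(z_t)-\ell_t^i(z_t)\le2dL_is+6R\sum_p(D_p^+-D_p^-).$$

Hence the nonnegative variable $\xi_t=(f(z_t)-\ell_t(z_t))/\lambda_t$ has mean at most $8d\bar RL4^{-t}$. By Markov's inequality and the Borel–Cantelli lemma, $\xi_t\le2^{-t}$ for large $t$, with probability 1.

Consider a cutting round. We have $f(z_t)\ge b_{j+1}$ and $t>j$. If $\lambda_t=1$, then $z_t=c_j$, and (5) follows. If $\lambda_t<1$, the point was rejected, so $\ell_t(y_t)\le f(y_t)=b_{j+1}$. Then

$$\lambda_t\ell_t(c_j)=\ell_t(z_t)-(1-\lambda_t)\ell_t(y_t)\ge\lambda_t(b_{j+1}-\xi_t),$$

which again gives (5). □

*Remark 3.* As in [1], an active agent makes at most two evaluations. It needs no global clock and no prior knowledge of $N$, the graph, the link probabilities, a Lipschitz constant, or the distance to $\mathcal X^*$. Unlike in [1], the agents wait for one another's reports, send messages of $O(Nd)$ real numbers, store their cuts, and compute centroids. We make no claim of arithmetic efficiency.

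**Lemma 4.** *With probability 1, all rosters are eventually complete, and the smallest round number $t(k)$ among the agents at time $k$ satisfies $\liminf_kt(k)/k\ge1/T$.*

*Proof.* The tags are distinct with probability 1, and the rosters are complete after the first block. Suppose that all agents are in round $t$ or later when a subsequent block begins. Every round-$t$ report has been produced by the end of its first part. Such a report is discarded only by an agent entering round $t+2$, which requires all agents to have entered round $t+1$. Until that happens, the reports pass along every chain of links in the second part. So all agents are in round $t+1$ or later when the block ends. The strong law of large numbers for the block lengths finishes the proof. □

The next lemma shows that the targets move little and that their cells seldom change. From now on, $R$ has its final value and $j$ counts the cuts after the last reset.

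**Lemma 5.** *One has $\sum_j\|c_{j+1}-c_j\|<\infty$. The number of indices $j<J$ with $C_{j+1}\ne C_j$ is $O((\ln J)^{d+1})$.*

*Proof.* Call a cell *used* if it lies on the path from the root to some $C_j$. When a subcell is chosen, the other subcells of its parent miss $K_j$, and hence miss all later bodies. So each cell has at most one used subcell. A used cell of level $n$ is therefore determined by the ordered list of sections on its path. This list has at most $d$ entries, each specified by a coordinate and a level in $\{0,\dots,n\}$. The number $U_n$ of used cells of level $n$ thus satisfies

$$U_n\le(1+d(n+1))^d. \tag{6}$$

A chosen child is chosen again by its parent as long as it meets the body, because sections that missed the body continue to miss it. Also, $n_j$ is nondecreasing. Consequently, a cell leaves the path only when it or one of its ancestors misses the body, and it never returns.

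Suppose that $C_{j+1}\ne C_j$, and let $C$ be the last cell common to the two paths. Since $n_{j+1}\ge n_j$, the new path continues from $C$ to a child $C'$. By the preceding paragraph, $C'$ is used for the first time. If $C'$ has level $n$, then $C$ has diameter at most $4\rho_n$ in the maximum norm. Both $o_j$ and $o_{j+1}$ lie in $C$. Charging the change to $C'$ gives

$$\sum_j\|o_{j+1}-o_j\|_\infty\le\sum_{n\ge0}4\rho_nU_n<\infty.$$

The same charging bounds the number of changes before $J$ by $\sum_{n\le n_J}U_n=O((\ln J)^{d+1})$. Finally, $\|c_j-o_j\|_\infty\le4R/(j+1)^2$, which is summable. □

**Lemma 6.** *One has $\sum_t\|y_{t+1}-y_t\|<\infty$ and $\sum_t\sigma_t<\infty$. Let $\nu(t)$ be the number of cutting rounds among the first $t$ rounds. If (2) holds, then $\nu(t)/\ln t\to\infty$. If $\liminf_ttr_t>0$, then $\liminf_t\nu(t)/t\ge1/2$.*

*Proof.* The point $y_{t+1}$ lies on the segment from $y_t$ to $\hat c_t$. Therefore

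$$\|y_{t+1}-\hat c_{t+1}\|\le\|y_t-\hat c_t\|-\|y_{t+1}-y_t\|+\|\hat c_{t+1}-\hat c_t\|.$$

The last terms are summable by Lemmas 2(b) and 5, so $\sum_t\|y_{t+1}-y_t\|<\infty$. In a walking round, $\|y_{t+1}-y_t\|=\sigma_t$. Hence every round satisfies

$$\sigma_{t+1}\le\tfrac12\sigma_t+2\|y_{t+1}-y_t\|,$$

and summation gives $\sum_t\sigma_t<\infty$.

Call a walking round $t$ *capped* if $2\sigma_t>r_{t+1}$. The sum of $r_{t+1}$ over the capped rounds is finite.

The ratio $\sigma_t/r_t$ starts at 1 and never exceeds 1. It loses at most a factor 2 in a cutting round, does not decrease in a capped round, and at least doubles in any other walking round. So at most $\nu(t)$ of the first $t$ rounds are uncapped walking rounds. Thus all but at most $2\nu(t)$ of the first $t$ rounds are capped.

Given $\varepsilon>0$, choose $t_0$ so that the sum of $r_{s+1}$ over capped rounds $s>t_0$ is less than $\varepsilon$. At least $t-t_0-2\nu(t)$ rounds in $(t_0,t]$ are capped. Since $r$ is nonincreasing,

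$$S(t_0+2\nu(t)+2,\ t)<\varepsilon\qquad\text{for all }t. \tag{7}$$

Assume (2) and fix $A>0$. By Lemma 1, we can take $\varepsilon<\liminf_tS(A\ln t,t)$. Then (7) forces $t_0+2\nu(t)+2>A\ln t$ for large $t$. As $A$ is arbitrary, $\nu(t)/\ln t\to\infty$.

If $\liminf_ttr_t>0$, then $\liminf_tS(\gamma t,t)>0$ for each $\gamma\in(0,1)$. The same argument gives $\liminf_t2\nu(t)/t\ge\gamma$. □

We will use Grünbaum's inequality [20]: a closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma 7.** *If (2) holds, then with probability 1, $b_J-f^*\le e^{-J/(6d)}$ for large $J$.*

*Proof.* By Lemma 6, there are infinitely many cuts. Define

$$\Gamma_j=b_j-\min_{K_0}m_j.$$

This sequence is nonincreasing, and $\Gamma_j\ge b_j-\min_{K_0}f\ge0$.

Take $j$ large enough for (5), and suppose that

$$C_{j+1}=C_j\qquad\text{and}\qquad\alpha_j\Gamma_{j+1}\ge22d\,2^{-j}. \tag{8}$$

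Let $\ell$ be the affine function added to form $m_{j+1}$. Choose $q\in K_{j+1}\cap C_j$, and let $u\in K_{j+1}$ minimize $m_{j+1}$ over $K_0$. By (3), the point $v=q+\alpha_j(u-q)$ lies in $W_j$. By (5) and (8),

$$\ell(v)\le b_{j+1}+2^{-j}-\alpha_j\Gamma_{j+1}\le\ell(c_j)-20d\,2^{-j}.$$

Moreover, $W_{j+1}\subseteq W_j$, and (5) gives $\ell\le\ell(c_j)+2\cdot2^{-j}$ on $W_{j+1}$. Thus the map $x\mapsto(10d\,x+v)/(10d+1)$ sends $W_{j+1}$ into $W_j\cap\{\ell\le\ell(c_j)\}$. The function $\ell$ is nonconstant, so Grünbaum's inequality yields

$$\operatorname{vol}W_{j+1}\le\left(1+\frac1{10d}\right)^d\left(1-\frac1e\right)\operatorname{vol}W_j\le0.7\operatorname{vol}W_j. \tag{9}$$

Whether or not (8) holds, (3) gives

$$\operatorname{vol}W_{j+1}\le\operatorname{vol}K_j\le\alpha_j^{-d}\operatorname{vol}W_j. \tag{10}$$

Now let $J$ be large. If the second condition in (8) fails for some $j\in[J/2,J)$, then

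$$\Gamma_J\le88dJ^22^{-J/2}. \tag{11}$$

Otherwise, by Lemma 5, inequality (9) holds for all but $O((\ln J)^{d+1})$ indices in that interval. Using (10) for the remaining indices and for $J$ itself, we obtain

$$\operatorname{vol}K_J\le0.7^{J/2}e^{o(J)}. \tag{12}$$

Put $M=1+\max_{K_0}f-\min_{K_0}f$. Then $m_J\le b_J+M$ on $K_0$, while $m_J=b_J-\Gamma_J$ at its minimizer. By convexity, $K_J$ contains the copy of $K_0$ contracted toward that minimizer by the factor $\Gamma_J/(\Gamma_J+M)$. Hence

$$\Gamma_J\le(\Gamma_1+M)\left(\frac{\operatorname{vol}K_J}{\operatorname{vol}K_0}\right)^{1/d}.$$

Since $-\frac12\ln0.7>\frac16$, each of (11) and (12) implies $\Gamma_J\le e^{-J/(6d)}$ for large $J$.

It remains to show that $\min_{K_0}f=f^*$. As no further reset occurs, there are points $q_j\in K_j\cap Q_R$. For $x\in\mathcal X\cap Q_{3R}$, the midpoint of $q_j$ and $x$ lies in $K_0$. Therefore

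$$b_j-\Gamma_j\le m_j\!\left(\frac{q_j+x}2\right)\le\frac{b_j+2^{-j}+f(x)}2.$$

Letting $j\to\infty$ gives $f(x)\ge\min_{K_0}f$. A minimizer over $K_0$ is interior to $Q_{3R}$, so it is a local minimizer over $\mathcal X$. By convexity it is a global minimizer. □

These lemmas yield our first main result.

**Theorem 8.** *Consider problem (1) under the assumptions of Section 2. Let $r$ be regular and satisfy (2). The pursuit method evaluates the functions only at points of $\mathcal X$, and the following statements hold with probability 1.*

(a) *There is a point $x^*\in\mathcal X^*$ with $\mathcal Z_k\to x^*$. Moreover, $\sum_k\|x_{k+1}^i-x_k^i\|<\infty$ for every agent $i$.*

(b) *One has $\Delta_k=O(r_k)$ and $\sum_k\Delta_k<\infty$.*

(c) *For every $i$ and every $p>0$, one has $f(x_k^i)-f^*=O(k^{-p})$.*

(d) *If also $\liminf_kkr_k>0$, then for every $i$ and large $k$,*

$$f(x_k^i)-f^*\le\exp\!\left(-\frac{k}{13\,d\,T}\right).$$

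*Proof.* Feasibility is part of Lemma 2(a). After the last reset, the index $j$ at the end of round $t$ differs from $\nu(t)$ by a constant, and $f(y_{t+1})\le b_j$ once $j\ge1$. Lemma 7 therefore gives

$$f(y_{t+1})-f^*=O\!\left(e^{-\nu(t)/(6d)}\right). \tag{13}$$

By Lemma 6, this is $O(t^{-p})$ for every $p$. The sequence $y_t$ has finite length, so it converges, and its limit $x^*$ is optimal.

The evaluation points of round $t$ lie within $2\sigma_t$ of $y_t$, and $\sigma_t\to0$. Once its roster is complete, each agent passes through $y_1,y_2,\dots$ in order. Together with Lemma 4, this proves (a) and (c).

Every point $z$ evaluated in round $t$ satisfies

$$0\le f(z)-f^*\le f(y_t)-f^*+2L\sigma_t. \tag{14}$$

The right-hand side is $O(r_t)$, because $\sigma_t\le r_t$ and $r$ decays at most polynomially. For large $k$, all points of $\mathcal Z_k$ belong to rounds $t\ge k/(2T)$. Regularity now gives $\Delta_k=O(r_k)$.

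The right-hand side of (14) is also summable, and each round contains $N(2d+2)$ evaluations. With (c), this proves $\sum_k\Delta_k<\infty$.

Under the hypothesis of (d), Lemmas 4 and 6 give $\liminf_k\nu(t(k)-1)/k\ge1/(2T)$. Substitution in (13) proves (d). □

*Remark 9.* The choice $r_t=\mu/t$ satisfies all the hypotheses. Each step and each probe at time $k$ then has length $O(1/k)$, which is the order of the step sizes and smoothing parameters in [1]. Geometric convergence at the iterates thus requires no distant evaluations, smoothness, or growth condition.

## 4. Optimality of the Rate

We now show that (2) is necessary. The hard functions have a valley whose floor carries an exponentially small slope. The slope is unlikely to be detected before time $n$, but it must be followed by time $e^{O(n)}$. Because the evaluation points converge, a wall can be hidden at a random position along the valley. A method that keeps its error of order $r_k$ must approach the wall in steps of that order. It cannot arrive in time if these steps have a small sum.

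A *query rule* produces points $z_1,z_2,\dots\in\mathbb R^2$. Each point is a Borel function of a random seed and of the function values at the earlier points. We write $z_k=(u_k,v_k)$.

Let $\omega_1,\omega_2,\dots$ be independent uniform signs, independent of the seed. For $j\ge0$, let $I_j$ be the closed interval with center $2\sum_{i\le j}\omega_i4^{-i}$ and half-length $4^{-j}$. These intervals decrease to a point $v^*\in[-1,1]$. Define

$$g(v)=\sup_{j\ge1}4^{-j}\operatorname{dist}(v,I_j).$$

This function is convex, nonnegative, and $\frac14$-Lipschitz, and $g(v^*)=0$. Put $B=16^{60}$.

**Lemma 10.** *If a query rule is run on $F_0(u,v)=g(v)$, then for every $n\ge1$,*

$$\mathbb P\Big(\min_{k\le n}g(v_k)<B^{-n}\Big)\le\frac1{20}.$$

*Proof.* Suppose that $v\notin I_{j-1}$. Then $\operatorname{dist}(v,I_j)\ge4^{-j}$. For $i>j$,

$$\operatorname{dist}(v,I_i)\le\operatorname{dist}(v,I_j)+2\cdot4^{-j}\le3\operatorname{dist}(v,I_j).$$

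Hence $g(v)$ is the maximum of its first $j$ terms. It is determined by $\omega_1,\dots,\omega_j$ and is at least $16^{-j}$.

Fix the seed. Put $\tau_0=0$ and

$$\tau_k=1+\min\{j\ge\tau_{k-1}:v_k\notin I_j\}.$$

By induction, $v_k$ is determined by the first $\tau_{k-1}$ signs, $\tau_k$ is a stopping time, and $g(v_k)\ge16^{-\tau_k}$ is determined by the first $\tau_k$ signs.

The two possible successors of an interval are disjoint. So, given the first $\tau_{k-1}$ signs, the event $v_k\in I_{\tau_{k-1}+i}$ has probability at most $2^{-i}$ for $i\ge0$. It follows that $\mathbb E[\tau_k-\tau_{k-1}]\le3$. Markov's inequality gives $\mathbb P(\tau_n>60n)\le1/20$. □

Let $\mathcal H$ be the class of convex 1-Lipschitz functions $F:\mathbb R^2\to[0,\infty)$ that satisfy $F(0)\le1$ and attain their minimum $F^*$ in $[-1,1]^2$. For a run on a function $F$, let $\mathcal E(F,A)$ be the event that, for some $k$,

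$$F(z_k)-F^*>Ar_k\qquad\text{and}\qquad F(z_s)>F^*\ \text{ for all }s\le k.$$

**Lemma 11.** *Let $r$ be regular and violate (2). Suppose that the points of a query rule converge with probability 1 for each $F\in\mathcal H$. Then for every $A>0$ there is $F\in\mathcal H$ with $\mathbb P(\mathcal E(F,A))\ge0.3$.*

*Proof.* Run the rule on the random function $F_0\in\mathcal H$. The sequence $u_k$ converges with probability 1. After reflecting the first coordinate if necessary, we may assume that $\mathbb P(\lim u_k\le0)\ge1/2$. Choose $H\ge2$ and $n_0\ge1$ so that, with probability at least $0.45$,

$$|u_k|\le H\ \text{ for all }k,\qquad u_k<\tfrac12\ \text{ for all }k>n_0. \tag{15}$$

Let $n>n_0$ be an integer to be chosen later. Let $\Omega$ be the event that (15) holds, that $g(v_k)\ge B^{-n_0}$ for $k\le n_0$, and that $g(v_k)\ge B^{-n}$ for $k\le n$. By Lemma 10, $\mathbb P(\Omega)\ge0.35$.

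Put $\kappa=B^{-n_0}/(2H)$ and $\eta=B^{-n}/(2H)$. Draw $a$ uniformly from $[1/2,1]$, independently of everything else. Define

$$F_1(u,v)=\max\{g(v),\ \eta(2-u)\},$$

$$F(u,v)=\max\{F_1(u,v),\ \eta(2-a)+\kappa(u-a)\}.$$

Then $F\in\mathcal H$, with minimum $F^*=\eta(2-a)$ at $(a,v^*)$. We have $F=F_1$ wherever $u\le a$, and

$$F(u,v)-F^*\ge\max\{\eta(a-u),\ \kappa(u-a)\}. \tag{16}$$

On $\Omega$, the runs on $F_0$, $F_1$, and $F$ receive the same first $n$ values. Indeed, $\eta(2-u_k)\le2H\eta\le g(v_k)$ for $k\le n$. The last term in $F$ is at most $2H\kappa\le g(v_k)$ for $k\le n_0$, and it has no effect for $n_0<k\le n$ because $u_k<a$. These $n$ values are at least $2H\eta>F^*$, so none of the first $n$ points minimizes $F$.

Let $u_k'$ be the first coordinates in the run on $F_1$. They are independent of $a$. Put $n'=n+\lceil1/\eta\rceil$. Let $k^*$ be the first $k\in(n,n']$ with $u_k'\ge a$, or $n'$ if there is none. On $\Omega$, the runs on $F_1$ and $F$ have the same points through index $k^*$, and no earlier point minimizes $F$.

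If $\Omega$ occurs and $\mathcal E(F,A)$ does not, the error at index $k^*$ is therefore at most $Ar_{k^*}$. By (16),

$$a\in\big[u'_{n'},\ u'_{n'}+Ar_{n'}/\eta\big]\ \cup\bigcup_{n<k\le n'}\big[u_k'-Ar_k/\kappa,\ u_k'\big].$$

These intervals are independent of $a$. Also, $r_{n'}/\eta\le(n'-n)r_{n'}\le S(n,n')$. Hence

$$\mathbb P(\mathcal E(F,A))\ge0.35-2A(1+1/\kappa)\,S(n,n'). \tag{17}$$

The number $\kappa$ does not depend on $n$, and $n'\le B^{2n}$ for large $n$. By Lemma 1, $S(\ln k/(3\ln B),k)\to0$ along a subsequence. For $n=\lceil\ln k/(3\ln B)\rceil$ and large $k$, we have $B^{2n}\le k$. We can therefore choose $n$ so that the right-hand side of (17) exceeds $0.3$. By Fubini's theorem, some fixed choice of the signs and of $a$ has the required property. □

**Theorem 12.** *Let $d\ge2$ and $\mathcal X=\mathbb R^d$, and let $r$ be regular and violate (2). On any network, consider a method for which $\mathcal Z_k$ converges to a point with probability 1 on every problem (1) with 1-Lipschitz functions. Then there is one such problem on which*

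$$\mathbb P\Big(\limsup_{k\to\infty}\Delta_k/r_k=\infty\Big)\ge\frac14.$$

*Proof.* Give agent 1 the function $f^1(x)=\varphi(x_1,x_2)$, and give all other agents the zero function. For each time, list the evaluation points of agent 1, adding copies of its iterate to make exactly two points. The first two coordinates of these points define a query rule for $\varphi$. Its seed comprises the links and all private randomness. Its points converge with probability 1 whenever $\varphi$ is convex and 1-Lipschitz and has a minimizer.

The point $z_s$ belongs to time $\lceil s/2\rceil$. By regularity, it suffices to find such a function $\varphi$ for which

$$\mathbb P\Big(\sup_k\frac{\varphi(z_k)-\min\varphi}{r_k}=\infty\Big)\ge\frac14. \tag{18}$$

Start with $\varphi_0(z)=\|z\|$ and $\theta_0=1$. We construct convex 1-Lipschitz functions $\varphi_m$ and numbers $\theta_m$ with

$$\varphi_{m-1}\le\varphi_m\le\max\{\varphi_{m-1},\theta_{m-1}\},\qquad\min\varphi_m<\theta_m<\theta_{m-1}. \tag{19}$$

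We also require that, with probability at least $1/4$, the run on $\varphi_m$ have an index $k$ for which

$$\varphi_m(z_k)-\theta_m>mr_k\qquad\text{and}\qquad\varphi_m(z_s)>\theta_m\ \text{ for all }s\le k. \tag{20}$$

Suppose that $\varphi_{m-1}$ and $\theta_{m-1}$ are given. Choose $\min\varphi_{m-1}<\theta'<\theta''<\theta_{m-1}$, and a square $\bar z+\rho[-1,1]^2$, with $\rho>0$, on which $\varphi_{m-1}\le\theta'$. Choose $\beta\in(0,\rho]$ so small that

$$\theta'+\beta(1+\|z-\bar z\|/\rho)\le\max\{\|z\|,\theta''\}\qquad\text{for all }z.$$

For $F\in\mathcal H$, define

$$\Phi_F(z)=\max\{\varphi_{m-1}(z),\ \theta'+\beta F((z-\bar z)/\rho)\}.$$

This function is convex and 1-Lipschitz. Since $\varphi_{m-1}(z)\ge\|z\|$, it is at most $\max\{\varphi_{m-1},\theta''\}$. Its minimum is $\theta'+\beta F^*\le\theta''$, attained in the square. Thus

$$\Phi_F(z)-\min\Phi_F\ge\beta\big(F((z-\bar z)/\rho)-F^*\big). \tag{21}$$

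One value of $F$ determines one value of $\Phi_F$. Running our rule on $\Phi_F$ and rescaling its points therefore defines a query rule that satisfies the hypothesis of Lemma 11. Take the function $F$ supplied by that lemma for $A=m/\beta$, and put $\varphi_m=\Phi_F$. By (21), $\mathbb P(\mathcal E(\varphi_m,m))\ge0.3$.

As $\theta_m$ decreases to $\min\varphi_m$, the event in (20) increases to $\mathcal E(\varphi_m,m)$. We can thus choose $\theta_m$ so that (19) holds and (20) has probability at least $1/4$. This completes the construction.

Let $\varphi=\sup_m\varphi_m$. By (19),

$$\varphi_m\le\varphi\le\max\{\varphi_m,\theta_m\}\qquad\text{for every }m.$$

So $\varphi$ is finite, convex, and 1-Lipschitz. It has a minimizer because $\varphi(z)\ge\|z\|$, and $\min\varphi\le\theta_m$. On the event (20), the runs on $\varphi_m$ and $\varphi$ agree through index $k$, and $\varphi(z_k)-\min\varphi>mr_k$. The supremum in (18) therefore exceeds $m$ with probability at least $1/4$, for every $m$. Letting $m\to\infty$ proves (18). □

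To identify the borderline rate, define $\Lambda(x)=x$ for $1\le x\le e$, and $\Lambda(x)=x\Lambda(\ln x)$ for $x>e$. Thus $\Lambda(k)=k\ln k\,\ln\ln k\cdots$, where the product continues while the factors exceed 1.

**Corollary 13.** *Let $d\ge2$, and fix any gossip network of Section 2. A regular sequence is attainable if and only if it satisfies (2). In particular, $1/\Lambda(k)$ is attainable, and no positive sequence that is $o(1/\Lambda(k))$ is attainable.*

*Proof.* The first statement combines Theorems 8 and 12.

The function $\Lambda$ is continuous and increasing. Away from its breakpoints, the function $\chi(x)=x\Lambda'(x)/\Lambda(x)$ equals 1 for $x<e$ and $1+\chi(\ln x)/\ln x$ for $x>e$. Induction gives $\chi\le2$. Hence $\Lambda(2x)\le4\Lambda(x)$, and $1/\Lambda$ is regular.

The integral $\int_x^{e^x}ds/\Lambda(s)$ has derivative zero and equals 1 at $x=1$. Therefore

$$\sum_{\ln k\le s\le k}\frac1{\Lambda(s)}\longrightarrow1,$$

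so $1/\Lambda$ is attainable.

Finally, let $r_k=\varepsilon_k/\Lambda(k)$ with $0<\varepsilon_k\to0$. The sequence $\varepsilon_k'=\sup_s\varepsilon_s\min\{1,s/k\}$ is regular, dominates $\varepsilon_k$, and tends to zero. Thus $\varepsilon_k'/\Lambda(k)$ is a regular upper bound for $r_k$ that violates (2). It is not attainable, and so neither is $r$. □

*Remark 14.* The rates $1/(k\ln k)$ and $1/(k\ln k\,\ln\ln k)$ are attainable. For $d\ge2$ and $\delta>0$, the rate $1/(k\ln k\,(\ln\ln k)^{1+\delta})$ is not. This is consistent with Theorem 8(b): the errors are summable on each problem, but no single regular summable sequence bounds their order on all problems.

## 5. Conclusion

For exact function values and $d\ge2$, we have characterized the regular rates at which a gossip-based gradient-free method can drive all its iterates and evaluation points to one optimal point. The borderline rate for the objective error is $1/(k\ln k\,\ln\ln k\cdots)$. The method that attains it evaluates only feasible points and has finite total error. With steps of length $O(1/k)$, it also gives geometric convergence of the objective at the iterates.

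The bounds are asymptotic. The transient can be very long, both because the step bounds may have a slowly diverging sum and because the count (6) grows rapidly with $d$. Useful finite-time bounds remain to be found. We also do not know whether the same rate can be reached with $O(d)$ memory and inexpensive updates, as in [1].
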